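# A Short Proof for Symmetric Polynomial Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric polynomial preconditioners that Doikov and Rodomanov introduced for gradient methods. We give a short, self-contained proof of their main theorem, which determines how well these matrices approximate the inverse of the curvature matrix $B$. The preconditioners are the coefficients of $\det(I+tB)(I+tB)^{-1}$. Multiplying this polynomial by $I+tB$ turns the theorem for degree $\tau$ into an evident bound for degree $\tau+1$. We also recover the dependence of the condition number on the spectral gaps, with explicit two-sided estimates, and the representation by volume sampling.

**Keywords:** Preconditioning, Gradient methods, Symmetric polynomials, Generating functions, Volume sampling

## 1 Introduction

**Motivation.** The speed of a gradient method depends on the geometry in which it takes its steps. Suppose that the curvature of a convex function $f$ is described by a matrix $B\succ0$, and consider the iterations

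$$x_{k+1}=x_k-h\,P\nabla f(x_k),\qquad k\ge0,$$

with a stepsize $h>0$ and a preconditioner $P\succ 0$. We want $P$ to be close to a multiple of $B^{-1}$ and cheap to apply.

Doikov and Rodomanov [1] constructed such matrices $P_0,\dots,P_{n-1}$ by a recursion involving only the powers of $B$ and their traces. Their main theorem on this family [1, Theorem 4.2] gives the best constants in the bound $\alpha B^{-1}\preceq P_\tau\preceq\beta B^{-1}$. It is the reason why $P_\tau$ removes the effect of large gaps among the leading eigenvalues.

The original proof first obtains the eigenvalues of $P_\tau$ from the Newton–Girard identities. It then has to order the eigenvalues of $BP_\tau$. Each is a product of two factors that are sorted in *opposite* directions, and the products are compared in pairs by expanding them into sums over index sets.

In this paper, we remove that comparison. We use the identity

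$$BP_\tau=\mathrm{const}\cdot I-P_{\tau+1},\tag{1.1}$$

whose right-hand side has no competing factors. Both (1.1) and the eigenvalues of the preconditioners come from one generating polynomial.

**Related Work.** Our tools are classical. Identity (1.1) for the coefficients of the adjugate matrix is the *Faddeev–LeVerrier recursion* (see [3]). In geometry, it defines the *Newton transformations* [6]. Its case $\tau=1$ appears as formula (4.3) in [1], but is not used in the proof there. Logarithmic differentiation of a product is the textbook way to derive the Newton–Girard identities [4, Section I.2].

The closest work in optimization is that of Rodomanov and Kropotov [7], who used the polynomial $\operatorname{Adj}(B-tI)$ to analyze coordinate descent with *volume sampling*. The upper estimate by a tail sum of eigenvalues that we use below comes from their Lemma 3.5. Xiang, Xie and Zhang [8, Lemma 2.5] reproved that lemma using the scalar form of (1.1). Mutný, Dereziński and Krause [5] showed that determinantal sampling with a random block size gives a regularized inverse of $B$ in expectation.

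After normalization, the eigenvalues of $BP_\tau$ are the inclusion probabilities of *rejective sampling*. In that setting, Yu [9, Section 2] records their ordering without proof. He also establishes the monotonicity of their ratios in the sample size, by separating two variables and invoking Newton's inequalities. We separate the same variables in Proposition 3.3, and replace Newton's inequalities by a classical coefficient count (see [2, Section 2.22]).

**Contributions.** Our contribution is a shorter route to the results of [1, Section 4]. None of the cited results is assumed in our proofs.

- We prove the main theorem for every degree and with its exact constants (Theorem 3.2). The entire argument, starting from the original recursion, is in Appendices A.1 and A.2.
- We show that $P_\tau$ has the same condition number as a regularized inverse $(B+r_\tau I)^{-1}$, and locate $r_\tau$ within a factor of $\tau$ (Proposition 3.3). This gives all of [1, Lemma 4.3], and a converse to its statement on spectral gaps.
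- We obtain the stochastic representation by differentiating a determinant once (Theorem 3.4).

| Statement in [1] | Argument in [1] | Argument here |
|---|---|---|
| Spectrum (Lemma 4.1) | quoted Newton–Girard identities and induction | one derivative in $t$ |
| **Main bound (Theorem 4.2)** | pairwise comparison of expanded sums | multiplication by $I+tB$ |
| Spectral gaps (Lemma 4.3) | comparison of nested sums for two degrees | explicit formula and counting monomials |
| Volume sampling (Theorem 4.4) | formula quoted from [7] | one derivative in $B$ |

*Table 1: Comparison of the proofs. The main theorem needs only the first two rows.*

## 2 Notation and Assumptions

We fix $n\ge2$ and a symmetric positive definite matrix

$$B=Q\operatorname{Diag}(\lambda)Q^\top\in\mathbb R^{n\times n},\qquad \lambda_1\ge\dots\ge\lambda_n>0,$$

where $Q$ is orthogonal. Repeated eigenvalues are allowed. We write $\lambda_{-i}\in\mathbb R^{n-1}$ for the vector $\lambda$ with its $i$th entry deleted.

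The *elementary symmetric polynomials* of $a\in\mathbb R^m$ are defined by

$$\prod_{j=1}^m(1+ta_j)=\sum_{k\ge0}\sigma_k(a)\,t^k.\tag{2.1}$$

Thus $\sigma_k(a)$ is the sum of all products of $k$ entries with distinct indices. In particular, $\sigma_0=1$, and $\sigma_k=0$ for $k>m$. On positive vectors, every $\sigma_k$ is nondecreasing in each entry.

The *condition number* of a preconditioner $P\succ0$ is the ratio $\beta/\alpha$ of the best constants in

$$\alpha B^{-1}\preceq P\preceq\beta B^{-1}.\tag{2.2}$$

To see its role, suppose that $\mu B\preceq\nabla^2f(x)\preceq LB$ for all $x$, with $L\ge\mu\ge0$. Then the Hessian of $z\mapsto f(P^{1/2}z)$ lies between $\alpha\mu I$ and $\beta LI$, and the usual theory of gradient methods applies with these parameters. The resulting rates are given in [1, Section 3].

## 3 Symmetric Polynomial Preconditioning

### 3.1 Definition and Basic Properties

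Following [1], let $U_k:=\operatorname{tr}(B^k)I-B^k$ and define

$$\boxed{\;P_0:=I,\qquad P_\tau:=\frac1\tau\sum_{k=1}^{\tau}(-1)^{k-1}P_{\tau-k}U_k,\quad\tau\ge1.\;}\tag{3.1}$$

For example, $P_1=\operatorname{tr}(B)I-B$. The whole family is described by one formula.

**Lemma 3.1.** *For $|t|<1/\lambda_1$, we have*

$$\sum_{\tau\ge0}P_\tau t^\tau=\det(I+tB)\,(I+tB)^{-1}.\tag{3.2}$$

*Equivalently, for every $\tau\ge0$,*

$$P_\tau=Q\operatorname{Diag}\bigl(\sigma_\tau(\lambda_{-1}),\dots,\sigma_\tau(\lambda_{-n})\bigr)Q^\top.\tag{3.3}$$

Hence $P_\tau\succ0$ for $\tau\le n-1$, the last nonzero member is $P_{n-1}=\det(B)B^{-1}$, and $P_\tau=0$ for $\tau\ge n$.

### 3.2 Approximation Quality

We can now state the main theorem.

**Theorem 3.2** (Doikov and Rodomanov [1, Theorem 4.2]). *For every $\tau\ge0$,*

$$\lambda_n\sigma_\tau(\lambda_{-n})\,B^{-1}\;\preceq\;P_\tau\;\preceq\;\lambda_1\sigma_\tau(\lambda_{-1})\,B^{-1},\tag{3.4}$$

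*and neither constant can be improved. Thus, for $0\le\tau\le n-1$, the condition number of $P_\tau$ is*

$$\frac\beta\alpha=\frac{\lambda_1}{\lambda_n}\,\xi_\tau(\lambda),\qquad \xi_\tau(\lambda):=\frac{\sigma_\tau(\lambda_{-1})}{\sigma_\tau(\lambda_{-n})}.$$

The factor $\xi_\tau(\lambda)$ measures the gain over the choice $P=I$, for which $\xi_0(\lambda)=1$. The next statement describes its size.

**Proposition 3.3.** *There are numbers $r_1\ge\dots\ge r_{n-1}=0$ such that, for $1\le\tau\le n-1$,*

$$\xi_\tau(\lambda)=\frac{\lambda_n+r_\tau}{\lambda_1+r_\tau},\qquad \frac{T_\tau}{\tau}\le r_\tau\le T_\tau,\qquad\text{where}\quad T_\tau:=\sum_{j=\tau+1}^{n-1}\lambda_j.\tag{3.5}$$

In other words, $P_\tau$ has exactly the condition number of the preconditioner $(B+r_\tau I)^{-1}$. The fraction in (3.5) is at most one and is nondecreasing in $r_\tau$. Therefore,

$$1=\xi_0(\lambda)\ge\xi_1(\lambda)\ge\dots\ge\xi_{n-1}(\lambda)=\frac{\lambda_n}{\lambda_1}.$$

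Its numerator lies between $\lambda_{\tau+1}/\tau$ and $\lambda_{\tau+1}+\dots+\lambda_n$, and its denominator lies between $\lambda_1$ and $(n-\tau)\lambda_1$. This gives

$$\frac\beta\alpha\le\frac{\lambda_{\tau+1}+\dots+\lambda_n}{\lambda_n},\qquad \frac{1}{\tau(n-\tau)}\cdot\frac{\lambda_{\tau+1}}{\lambda_1}\le\xi_\tau(\lambda)\le(n-\tau)\,\frac{\lambda_{\tau+1}}{\lambda_1}.$$

The first bound does not involve the top $\tau$ eigenvalues. The second shows that, for fixed $n$ and $\tau$, we have $\xi_\tau(\lambda)\to0$ *if and only if* $\lambda_1/\lambda_{\tau+1}\to\infty$.

### 3.3 Stochastic Representation

Formula (3.2) also explains the connection with coordinate methods. For $S\subseteq\{1,\dots,n\}$, let $I_S$ consist of the columns of $I$ indexed by $S$, and write $X_{S\times S}:=I_S^\top XI_S$. The distribution $\operatorname{Vol}_m(B)$ selects an $m$-element set $S$ with probability proportional to $\det(B_{S\times S})$.

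**Theorem 3.4** ([1, Theorem 4.4], [7, formula (3.5)]). *For $0\le\tau\le n-1$,*

$$P_\tau=\sigma_{\tau+1}(\lambda)\;\mathbb E_{S\sim\operatorname{Vol}_{\tau+1}(B)}\bigl[I_S(B_{S\times S})^{-1}I_S^\top\bigr].$$

### 3.4 Discussion

The only computation in our proof of Theorem 3.2 is the logarithmic derivative (A.1), which takes the place of the Newton–Girard identities. Some step of this kind is unavoidable, because the theorem *implies* those identities.

Indeed, let $q_\tau(a)$ be given by the scalar version of (3.1), with $U_k$ replaced by $\sum_ja_j^k$. Directly from the definition, the eigenvalues of $P_\tau$ are $q_\tau(\lambda_{-i})$. Testing (3.4) on the first and last eigenvectors gives

$$q_\tau(\lambda_{-1})\le\sigma_\tau(\lambda_{-1}),\qquad q_\tau(\lambda_{-n})\ge\sigma_\tau(\lambda_{-n}).$$

Every sorted positive vector in $\mathbb R^{n-1}$ equals $\lambda_{-1}$ for one spectrum and $\lambda_{-n}$ for another. Hence $q_\tau=\sigma_\tau$, which is the statement of the Newton–Girard identities. Beyond this necessary step, our proof uses one multiplication by $I+tB$ and the monotonicity of a sum of products of positive numbers.

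## A Proofs

### A.1 Proof of Lemma 3.1

Denote the right-hand side of (3.2) by $G(t)$. In the basis $Q$, it is diagonal with entries $g_i(t)=\prod_{j\ne i}(1+t\lambda_j)$. By the product rule and the geometric series,

$$\frac{g_i'(t)}{g_i(t)}=\sum_{j\ne i}\frac{\lambda_j}{1+t\lambda_j}=\sum_{k\ge1}(-t)^{k-1}\bigl(\operatorname{tr}(B^k)-\lambda_i^k\bigr).\tag{A.1}$$

That is, $G'(t)=G(t)\sum_{k\ge1}(-t)^{k-1}U_k$. Comparing the terms in $t^{\tau-1}$ shows that the coefficients of $G$ satisfy recursion (3.1). Since $G(0)=I$, they are the matrices $P_\tau$. Expanding $g_i$ by (2.1) gives (3.3). ∎

### A.2 Proof of Theorem 3.2

Multiply (3.2) by $I+tB$ and take the coefficient of $t^{\tau+1}$:

$$BP_\tau=\sigma_{\tau+1}(\lambda)\,I-P_{\tau+1}.\tag{A.2}$$

Since $\lambda$ is sorted, $\lambda_{-1}\le\lambda_{-i}\le\lambda_{-n}$ entrywise. Hence the $i$th eigenvalue $\sigma_{\tau+1}(\lambda_{-i})$ of $P_{\tau+1}$ is smallest for $i=1$ and largest for $i=n$. By (A.2), the $i$th eigenvalue $\lambda_i\sigma_\tau(\lambda_{-i})$ of $BP_\tau$ is largest for $i=1$ and smallest for $i=n$. As $BP_\tau=B^{1/2}P_\tau B^{1/2}$, these two eigenvalues are the best constants $\beta$ and $\alpha$ in (2.2). ∎

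### A.3 Proof of Proposition 3.3

Let $s_k:=\sigma_k(\lambda_2,\dots,\lambda_{n-1})$, so that $s_0,\dots,s_{n-2}>0$ and $s_{n-1}=0$. Put $r_\tau:=s_\tau/s_{\tau-1}$. Then $r_{n-1}=0$, and

$$\xi_\tau(\lambda)\overset{(2.1)}{=}\frac{s_\tau+\lambda_ns_{\tau-1}}{s_\tau+\lambda_1s_{\tau-1}}=\frac{\lambda_n+r_\tau}{\lambda_1+r_\tau}.$$

For $1\le\tau\le n-2$, the inequality $r_\tau\ge r_{\tau+1}$ means that $s_\tau^2\ge s_{\tau-1}s_{\tau+1}$. Every monomial on either side has $2k$ variables in the first power and $\tau-k$ variables squared, for some $k\ge0$. It occurs $\binom{2k}{k}$ times on the left and $\binom{2k}{k+1}\le\binom{2k}{k}$ times on the right. This proves the monotonicity.

Every $\tau$-element subset of $J:=\{2,\dots,n-1\}$ contains an index $j\ge\tau+1$. So every monomial of $s_\tau$ occurs in $T_\tau s_{\tau-1}$, and $r_\tau\le T_\tau$. Finally,

$$\tau s_\tau=\sum_{S\subseteq J,\;|S|=\tau-1}\Bigl(\prod_{i\in S}\lambda_i\Bigr)\sum_{j\in J\setminus S}\lambda_j\;\ge\;s_{\tau-1}T_\tau,$$

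because the inner sum is smallest for $S=\{2,\dots,\tau\}$. Hence $r_\tau\ge T_\tau/\tau$. ∎

### A.4 Proof of Theorem 3.4

The determinant is linear in each column. Therefore, for every $X\in\mathbb R^{n\times n}$,

$$\det(I+tX)=1+\sum_{S\ne\varnothing}t^{|S|}\det(X_{S\times S}).\tag{A.3}$$

The gradient of the determinant at an invertible matrix $M$ is $\det(M)M^{-\top}$. Taking the gradient of (A.3) in $X$ at the symmetric point $X=B$, for $|t|<1/\lambda_1$, we get

$$t\det(I+tB)(I+tB)^{-1}=\sum_{S\ne\varnothing}t^{|S|}\det(B_{S\times S})\,I_S(B_{S\times S})^{-1}I_S^\top.$$

By (3.2), comparing the coefficients of $t^{\tau+1}$ gives

$$P_\tau=\sum_{|S|=\tau+1}\det(B_{S\times S})\,I_S(B_{S\times S})^{-1}I_S^\top.$$

By (A.3) and (2.1), the weights $\det(B_{S\times S})$ in this sum add up to $\sigma_{\tau+1}(\lambda)$. Normalizing them completes the proof. ∎
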